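# A Cube-Root Law for Reversing a Two-way Competition for Influence in the Friedkin-Johnsen Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two stubborn agents compete for influence over a group of $n$ agents, and a platform may multiply the weight of each existing edge by a factor between $e^{-\varepsilon}$ and $e^{\varepsilon}$. We ask how small $\varepsilon$ can be if the weaker agent is to become the stronger one. Classical weight-independent bounds exclude only $\varepsilon\ll 1/n$. We prove that in an undirected network altered symmetrically, influence moves by at most $\varepsilon n^{1/3}/2$, whatever the weights and the stubbornness. This follows from an inequality that does not involve $n$: the logarithmic sensitivities to the edge weights satisfy $\sum_e|\sigma_e|^{3/2}\le c_1c_2$, where $c_1$ and $c_2$ are the two influences. We then treat arbitrary directed networks. Suppose that $k$ agents meet every cycle containing a non-reciprocal edge, and that the random walk of the model visits these agents at most $\nu$ times on average. Over all such networks, the least $\varepsilon$ that can raise an influence from $1/3$ to $2/3$ has order
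$$n^{-1/3}\min\{n,\;1+k\ln(1+\sqrt{\nu}/k)\}^{-2/3}.$$
Explicit strongly connected networks attain this order for all $k$ and $\nu$ and all large $n$.

## I. INTRODUCTION

A platform that ranks feeds decides how much attention its users pay to one another. In the Friedkin-Johnsen (FJ) model [2], these weights, together with stubbornness, determine the *influence centrality* of each stubborn agent, that is, its share of the mean final opinion [3]. A platform can therefore take sides in a contest without changing anybody's convictions.

Shrinate, Seshadri and Tripathy [1] study this for two stubborn agents. They consider strongly connected networks in which one node, the *global communicator*, lies on every cycle. They give conditions, independent of the weights, under which shifting weight inside a feed helps a chosen agent. Their main assertion is that a sequence of such shifts can make the weaker agent the stronger one. This leaves open how much the feeds must change. Can alterations too small for any user to notice add up to a reversal, and which features of the network allow this?

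*Related Literature:* Influence centrality is an absorption probability of a random walk [4]. Algorithms that steer FJ opinions by reweighting or adding edges appear in [5]–[7]. Whether one absorption probability dominates another for all weights is coNP-complete to decide [8]. Our question concerns the magnitude of the effect.

The known weight-independent estimates of this magnitude are linear in the size of the network. A relative error $\varepsilon$ in every transition probability causes a relative error $O(n\varepsilon)$ in a stationary distribution when $n\varepsilon$ is small [9]. See [10] for exit distributions, [11] for weight-dependent refinements, and [12] for attainability in kinetic schemes. A spanning-forest bound of the same kind for undirected networks appears in [13, Sec. 7.4].

Cube roots are familiar for processes *without cycles*. They govern the mass-movement problem behind the maximum overhang of a stack of blocks [14], and the memory needed to detect the bias of a coin [15]. We claim no novelty for the exponent in the acyclic case. From [14] we borrow the idea of playing the second moment of a mass distribution against its mean absolute difference. That argument needs a sequence of moves ordered in time, which a network with cycles does not supply. One of our constructions uses the run-counting automata of Hellman and Cover [16].

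The contributions of this paper are the following.

- For undirected networks altered symmetrically, we replace the linear bound by $\varepsilon n^{1/3}/2$, for arbitrary weights. The underlying $\ell^{3/2}$ inequality has the best possible exponent and constant. It is equally a statement about absorption in reversible Markov chains and about voltages in resistor networks.
- For arbitrary networks, we bound the amplification caused by directed cycles in terms of the number of communicators and the number of visits to them. For the class studied in [1], the bound depends on the weights only through the gain of a single path, and only logarithmically.
- We construct networks that match these bounds up to absolute constants throughout the parameter range.

Sec. II recalls the model and Sec. III states the problem. Sec. IV introduces the network quantities that we need. Sec. V contains the results and Sec. VI the extremal networks. Sec. VII concludes. The theorems are proved in Appendix A and the lemmas in Appendix B.

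## II. PRELIMINARIES

The set of agents is $\mathcal V=\{1,\dots,n\}$. Paths and cycles follow the direction of *listening*, which is opposite to the flow of information. The letter $C$ denotes absolute constants, and $\asymp$ denotes equality up to absolute constant factors. We write $u_+=\max\{u,0\}$.

### A. Friedkin-Johnsen Model

Opinions evolve by
$$\mathbf x(t+1)=(I-\beta)W\mathbf x(t)+\beta\mathbf x(0),$$
where $W=[w_{ij}]$ is row-stochastic and $\beta=\operatorname{diag}(\beta_i)$. Agent $i$ is stubborn if $\beta_i>0$. If every agent has a path to a stubborn agent, the opinions converge to $P\mathbf x(0)$, where $P=(I-(I-\beta)W)^{-1}\beta$. The influence centrality vector is $P^T\mathbf 1/n$. For two stubborn agents $s_1$ and $s_2$, we denote their entries by $c_1$ and $c_2=1-c_1$.

### B. Sources and the random walk

As in [1], we represent the two initial opinions by *sources* $S_1$ and $S_2$. We use unnormalised weights.

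**Definition 1.** A *network* is a family of weights $\omega_{ij}\ge0$, with $i\in\mathcal V$, $j\in\mathcal V\cup\{S_1,S_2\}$ and $j\ne i$, such that every agent has a path to a source. Agent $i$ *listens to* $j$ if $\omega_{ij}>0$. We put $d_i=\sum_j\omega_{ij}$.

The FJ model corresponds to $\omega_{ij}=(1-\beta_i)w_{ij}$ and $\omega_{s_lS_l}=\beta_{s_l}$ for $l=1,2$. Rescaling a row or discarding a self-loop does not change the final opinions. Our bounds allow any number of agents to listen to each source.

Consider the walk that starts with the distribution $\pi_i=1/n$, steps from $i$ to $j$ with probability $\omega_{ij}/d_i$, and stops at a source. Let $h_i$ be the probability of stopping at $S_1$ when starting from $i$, so that $h_{S_1}=1$ and $h_{S_2}=0$. Let $y_i$ be the expected number of visits to $i$, and put $g_i=y_i/d_i$. Then $c_1=\sum_i\pi_ih_i$, and $h$ and $g$ are the unique solutions of
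$$\sum_j\omega_{ij}(h_j-h_i)=0,\qquad i\in\mathcal V,\tag{1}$$
$$d_ig_i=\pi_i+\sum_{j\in\mathcal V}g_j\omega_{ji},\qquad i\in\mathcal V.\tag{2}$$

## III. PROBLEM FORMULATION

### A. Permissible network perturbations

Some relations are one-sided, such as following an account. Others have a single strength shared by both parties, such as the time two people spend talking.

**Definition 2.** The ordered pairs of positive weight are grouped into *links*. A *tie* consists of two opposite pairs with $\omega_{ij}=\omega_{ji}$, which are altered together. Every other pair is an *arc*. A network is *reciprocal* if all links between agents are ties.

The grouping is part of the data. Any network may be treated as having arcs only.

**Definition 3.** An *alteration* $\theta$ replaces the weight $\omega_e$ of each link by $e^{\theta_e}\omega_e$. Its *size* is $\varepsilon=\max_e|\theta_e|$. The resulting influence is denoted by $\tilde c_1$.

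An alteration creates no new edges. The modification $(a,b,d)$ of [1] moves weight from $d$ to $a$ in the feed of $b$. If $b$ already listens to both through arcs, this is an alteration of two links. Stubbornness can be held fixed by rescaling an agent's source link in proportion to the total of its other weights. This does not increase the size.

**Example 1.** Place $S_2,1,2,\dots,n,S_1$ on a line, and let each agent listen to both neighbours with weight $1$. Then $c_1=1/2$. If neighbouring agents are joined by ties, then $h_i/(1-h_i)$ is a ratio of two series resistances, and an alteration changes it by a factor of at most $e^{2\varepsilon}$. If they are joined by arcs, give weight $e^{\varepsilon}$ to the arcs pointing right and $e^{-\varepsilon}$ to those pointing left. Then $1-h_i\le e^{-2\varepsilon i}$, so $\varepsilon=2/n$ already gives $\tilde c_1\ge3/4$.

### B. Reversing the competition

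An alteration is a *reversal* if $c_1\le1/3$ and $\tilde c_1\ge2/3$. We seek the smallest possible size of a reversal. The *sensitivity* of a link is
$$\sigma_e=\omega_e\frac{\partial c_1}{\partial\omega_e}.$$
Along the path $\omega_e(\tau)=e^{\tau\theta_e}\omega_e$, $0\le\tau\le1$, we have
$$\frac{dc_1}{d\tau}=\sum_e\theta_e\sigma_e(\tau).\tag{3}$$
We therefore need to know how many links can be sensitive at once.

## IV. KEY TOPOLOGICAL PROPERTIES IN A NETWORK

### A. Communicators and their echo

**Definition 4.** A set $M\subseteq\mathcal V$ is a *communicator set* if it meets every directed cycle that contains an arc, where ties may be traversed in either direction. Its *echo* is $\nu=\sum_{m\in M}y_m$.

Every network has a communicator set. For reciprocal networks and for acyclic networks, the empty set is one. The networks of type $\mathcal C^1$ in [1] are the strongly connected networks, with all links treated as arcs, that have a communicator set of size one. For $k\ge1$ define
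$$\Lambda(k,\nu)=1+k\ln\left(1+\frac{\sqrt\nu}{k}\right),$$
and let $\Lambda(0,\nu)=1$. This function is nondecreasing in both arguments.

### B. Currents and gaps

Orient each tie from the end with larger $g$ to the end with smaller $g$, arbitrarily in case of equality. For a link $e$ from $i$ to $j$, define its *current* by
$$J_e=\begin{cases}\omega_eg_i&\text{if $e$ is an arc},\\ \omega_e(g_i-g_j)&\text{if $e$ is a tie}.\end{cases}$$
By (2), the current leaving agent $i$ exceeds the current entering it by $\pi_i$. The currents entering $S_1$ and $S_2$ total $c_1$ and $c_2$, respectively. Let $I_e$ be the closed interval between $h_i$ and $h_j$. Its length $\delta_e$ is the *gap* of the link.

**Lemma 1.** In every network, $|\sigma_e|=J_e\delta_e$ and $\sum_e|\sigma_e|\le n/2$.

By (3), we always have $|\tilde c_1-c_1|\le\varepsilon n/2$. This is the classical linear bound in our setting.

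## V. LIMITS OF EDGE MODIFICATIONS

We begin with networks that need no communicator.

**Theorem 1.** Consider a reciprocal network, or more generally a network for which the empty set is a communicator set. For all weights,
$$\sum_e|\sigma_e|^{3/2}\le c_1c_2.\tag{4}$$
Every alteration $\theta$ of size $\varepsilon$ satisfies
$$|\tilde c_1-c_1|^3\le\frac1{16}\sum_e|\theta_e|^3,\qquad |\tilde c_1-c_1|\le\frac{\varepsilon n^{1/3}}2.\tag{5}$$

Thus, to move the influence by $\gamma$ with an alteration of size $\varepsilon$, one must alter at least $16\gamma^3/\varepsilon^3$ links, however large the network is.

**Remark 1.** The constant in (4) is optimal. Tie a hub equally to two almost fully stubborn agents, and tie many other agents to the hub alone. Then $c_1=c_2=1/2$, and the first two ties have $|\sigma_e|$ arbitrarily close to $1/4$. The exponent is optimal by Theorem 3(b) below.

**Corollary 1.** Consider a reciprocal network with any number of stubborn agents and initial opinions in $[0,1]$.

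1. An alteration of size $\varepsilon$ changes each final opinion by at most $\varepsilon n^{1/3}/2$.
2. Suppose that the visibility of each agent $j$ is multiplied by the same factor $e^{\phi_j}$ in all feeds, with $|\phi_j|\le\varepsilon$ and stubbornness fixed. Then each final opinion changes by at most $\varepsilon n^{1/3}$.

In an undirected network, an effect of the strength seen in Example 1 therefore requires feeds to be personalised.

The next theorem covers all networks. The echo in its statement is that of the network before the alteration.

**Theorem 2.** Consider a network with a communicator set of size $k$ and echo $\nu$. Then
$$\sum_e|\sigma_e|^{3/2}\le C\Lambda(k,\nu).\tag{6}$$
If an alteration $\theta$ of size $\varepsilon$ gives $|\tilde c_1-c_1|=\gamma>0$, then, with $\Lambda=\Lambda(k,\nu/\gamma)$,
$$\sum_e|\theta_e|^3\ge\frac{\gamma^3}{C\Lambda^2},\qquad \varepsilon\ge\frac{\gamma}{Cn^{1/3}\min\{n,\Lambda\}^{2/3}}.\tag{7}$$

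The echo can be bounded with little knowledge of the weights. The *gain* of a path is the product of the probabilities $\omega_{ij}/d_i$ along it.

**Corollary 2.** Consider a network of type $\mathcal C^1$ in which some simple path from the global communicator to a source has gain at least $\alpha$. Whatever the other weights are, every reversal has size at least $C^{-1}n^{-1/3}(\ln(2/\alpha))^{-2/3}$.

We now show that nothing better holds in general. Consider strongly connected networks with $n$ agents, exactly two of them stubborn, that have a communicator set of size at most $k$ and echo at most $\nu$. Let $\varepsilon^*(n,k,\nu)$ be the infimum, over these networks, of the sizes of reversals that preserve stubbornness.

**Theorem 3.** There is an absolute constant $n_0$ such that, for all $n\ge n_0$, $k\ge0$ and $\nu\ge0$,
$$\varepsilon^*(n,k,\nu)\asymp n^{-1/3}\min\{n,\Lambda(k,\nu)\}^{-2/3}.\tag{8}$$
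Moreover:

(a) If $k\ge1$ and $\nu\ge8$, this order is attained in a network without ties, by at most one modification $(a,b,d)$ in each feed. For $k=1$ the network is of type $\mathcal C^1$.

(b) There are connected reciprocal networks with two stubborn agents and reversals of size $O(n^{-1/3})$. For no $p\in[1,3/2)$ is $\sum_e|\sigma_e|^p$ bounded over all reciprocal networks.

With one global communicator, the threshold in (8) is $n^{-1/3}(\ln\nu)^{-2/3}$ for $8\le\nu\le e^n$. A reversal of size $O(1/n)$ then needs an echo exponential in $n$. With linearly many communicators, an echo of order $n^2$ is enough.

## VI. EXTREMAL NETWORKS

In both constructions, at least $5n/6$ agents form an *audience* that listens to a single agent. The remaining agents amplify a small bias. The constructions are analysed in Appendix A.

### A. Networks with communicators

Fix integers $L,r,D\ge1$ and a real bias $\vartheta$.

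A *gate* has an entry $(0,0)$ and two exits, labelled $+$ and $-$, which are agents outside the gate. Its agents are pairs $(t,z)$ of integers with $0\le t\le4L^2$ and $|z|<L$. For $t<4L^2$, agent $(t,z)$ listens to $(t+1,z\pm1)$ with weight $e^{\pm\vartheta/2}$, where a point with second coordinate $\pm L$ stands for the exit $\pm$. Agents with $t=4L^2$ listen equally to the two exits. We keep only the agents reachable from the entry.

Take a gate $G_{j,l}$ for each $|j|<r$ and $|l|<D$. Let $m_j$ be the entry of $G_{j,0}$, and put $m_r=s_1$ and $m_{-r}=s_2$. By the entry of $G_{j,\pm D}$ we mean $m_{j\pm1}$. The gates are connected as follows.

- For $l\ge0$, the exit $+$ of $G_{j,l}$ is the entry of $G_{j,l+1}$.
- For $l\le0$, the exit $-$ of $G_{j,l}$ is the entry of $G_{j,l-1}$.
- Any remaining exit of $G_{j,l}$ is $m_j$.

The audience listens only to $m_0$. The agents $s_1$ and $s_2$ have stubbornness $1/2$ and listen equally to all members of the audience. All links are arcs.

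### B. Reciprocal networks

Fix an integer $u\ge2$, and put $L=60u$, $H=120u^2$ and $\zeta=\pm1/u$. Take the integer points $(t,z)$ with $0\le t\le H$, $|z|\le L$ and $t+z$ even. Tie $(t,z)$ to $(t+1,z+1)$ with weight $2^t(1+\zeta)$, and to $(t+1,z-1)$ with weight $2^t(1-\zeta)$, whenever these points exist.

Merge all points with $z=L$ into $s_1$ and all points with $z=-L$ into $s_2$, adding the weights of parallel ties. Both agents have stubbornness $9/10$. Each member of the audience is tied only to $(0,0)$, with weight $1$.

**Remark 2.** For $u\asymp n^{1/3}$, these weights range over a factor $2^{\Theta(n^{2/3})}$. Such a range is necessary for a reversal of size $O(n^{-1/3})$ in a reciprocal network. Indeed, if all link weights of a reciprocal network lie in $[1,R]$, then $\sum_e|\sigma_e|\le\frac12\sqrt{1+\ln(2n^3R)}$.

## VII. CONCLUSIONS AND FUTURE WORKS

We have determined, up to absolute constants, how small a reweighting of existing edges can reverse a two-way competition. In reciprocal networks the threshold is $n^{-1/3}$, with no assumption on the weights. Directed cycles lower it by the factor $\Lambda(k,\nu)^{2/3}$ until it reaches the classical limit $1/n$.

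These thresholds describe the most vulnerable network in each class, and a particular graph may be far more robust. Finding the threshold of each individual graph remains open. So does a comparable theory for modifications that create new edges.

## APPENDIX A

The proofs of Theorems 1 and 2 bound $\sum J_e\delta_e^2$ and $\sum J_e^2\delta_e$, and combine the two bounds by the Cauchy–Schwarz inequality. They use only that $\pi$ is a positive probability vector. We first state four lemmas.

For $x\in\mathbb R$, put
$$\Delta(x)=c_1(1-x)_++c_2(-x)_+-\sum_i\pi_i(h_i-x)_+ .$$
This function vanishes outside $[0,1]$. On $[0,1]$, Jensen's inequality gives $\Delta(x)\le c_1(1-x)-(c_1-x)_+$. The right side is a tent function of height $c_1c_2$, so
$$\Delta\le\tfrac14,\qquad \int\Delta\,dx\le\tfrac12c_1c_2.\tag{9}$$

**Lemma 2.** Let $i(e)$ denote the tail of $e$. In every network and for every interval $Y$,
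$$\sum_{I_e\subseteq Y}J_e\delta_e^2\le\sum_{I_e\subseteq Y}\omega_eg_{i(e)}\delta_e^2\le2\int_Y\Delta\,dx.$$

For the second sum, we turn the network into a motion of particles on the opinion axis in which each link is used only once, despite the cycles. Given a communicator set $M$, let $\kappa$ be the measure that puts mass $y_m$ at $h_m$ for each $m\in M$. It has at most $k$ atoms and total mass $\nu$.

**Lemma 3.** Suppose that no tie has an end in $M$. There is a continuous, mass-preserving motion on $[0,1]$, with mass distributions $\mu_t$ for $0\le t\le T$, that has the following properties.

1. For each link $e$ from $i$ to $j$ with $J_e>0$, one particle of mass $J_e$ travels from $h_i$ to $h_j$ at constant velocity. All other mass is at rest.
2. The measure $\mu_0$ is $\kappa$ plus mass $\pi_i$ at $h_i$ for each agent $i$. The measure $\mu_T$ is $\kappa$ plus mass $c_1$ at $1$ and mass $c_2$ at $0$.
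3. Let $Q(x,t)$ be the total momentum (mass times velocity) strictly to the right of $x$. For all but finitely many $t$, we have $Q(x,t)\ge0$ for every $x$, and $Q(x,t)=0$ for $x\notin[0,1]$.

For this motion, put
$$F(x,t)=\mu_t((x,\infty)),\qquad U(x,t)=\int_x^\infty F(z,t)\,dz=\int(z-x)_+\,d\mu_t(z).$$
For fixed $x$, we have $\partial_tU=Q$ at all but finitely many times. Properties 2 and 3 therefore give
$$0\le U(x,t)-U(x,0)\le\int_0^TQ(x,s)\,ds=\Delta(x).\tag{10}$$

**Lemma 4.** Let $\chi\ge0$ be Lipschitz with compact support, let $p\in\mathbb R$, and put $E(t)=\int\chi(x)(F(x,t)-p)^2dx$. The motion of Lemma 3 satisfies
$$\sum_eJ_e^2\int_{I_e}\chi\,dx\le E(0)-E(T)+2\int_0^T\!\!\int\chi'\,(F-p)\,Q\,dx\,dt.$$

The last lemma replaces the number of links by the number of agents.

**Lemma 5.** For every network with communicator set $M$, there is a network on a subset of its links with the same $c_1$, the same echo, and at least as large a value of $\sum_e|\sigma_e|$. It has at most $2n+1$ links, and at most $2n$ if $M=\emptyset$.

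**Proof of Theorem 1.** Here $\kappa=0$, so $0\le F\le1$. Apply Lemma 4 with $p=0$ and $\chi=1$ on $[0,1]$. The double integral vanishes, and $F$ does not depend on $t$ outside $[0,1]$. Since $\int_0^1F(x,0)\,dx=c_1$,
$$\sum_eJ_e^2\delta_e\le\int_0^1F(x,0)^2dx-c_1^2\le c_1-c_1^2=c_1c_2.$$
Lemma 2 and (9) give $\sum_eJ_e\delta_e^2\le c_1c_2$. Hence
$$\sum_e(J_e\delta_e)^{3/2}\le\Big(\sum_eJ_e^2\delta_e\Big)^{1/2}\Big(\sum_eJ_e\delta_e^2\Big)^{1/2}\le c_1c_2,$$
which is (4).

In particular, $\|\sigma\|_{3/2}\le16^{-1/3}$. Applying this bound and Hölder's inequality to the network of Lemma 5 gives $\|\sigma\|_1\le(2n/16)^{1/3}=n^{1/3}/2$. Both bounds hold along the whole path in (3), and integration gives (5). ∎

**Proof of Corollary 1.** Divide the stubbornness weight of each agent $i$ between $S_1$ and $S_2$ in the proportions $x_i(0)$ and $1-x_i(0)$. Then $h$ is the vector of final opinions. Apply Theorem 1 with a general positive $\pi$, and let $\pi$ tend to the point mass at one agent. This proves the first part.

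For the second part, multiply row $i$ of the new weights by $e^{\phi_i}$, which does not affect the opinions. The weights between $i$ and $j$ have now both been multiplied by $e^{\phi_i+\phi_j}$. This is an alteration of size at most $2\varepsilon$, so the first part applies. ∎

**Proof of Theorem 2.** By Theorem 1, we may assume $k\ge1$. To prove (6), split each tie with an end in $M$ into two arcs. The set $M$ remains a communicator set with the same echo. The sensitivity of a tie is the sum of those of its two arcs, so this costs a factor of at most $\sqrt2$ in (6). Lemmas 3 and 4 now apply.

*Step 1: a decomposition of the opinion axis.* For a closed dyadic interval $I\subseteq[0,1]$, let $3I$, $5I$ and $7I$ be the concentric closed intervals of $3$, $5$ and $7$ times its length. Call $I$ *heavy* if $|I|\,\kappa(7I)>1$. Declare $[0,1]$ *active*, and declare both halves of every heavy active interval active.

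A point lies in at most eight of the intervals $7I$ with $|I|=2^{-j}$. The number of heavy intervals of this length is therefore at most $8\min\{2^j,k,\nu2^{-j}\}$. If $\nu\le k^2$, the sum of these minima over $j\ge0$ is at most $4\sqrt\nu$. If $\nu>k^2$, splitting the sum at $2^j=k$ and $2^j=\nu/k$ bounds it by $k(5+\log_2(\nu/k^2))$. In both cases there are at most $C\Lambda(k,\nu)$ active intervals.

Assign each link $e$ to an active interval as follows. Start with $I=[0,1]$. While $I$ is heavy and $\delta_e\le|I|/2$, replace $I$ by a half that contains the left end of $I_e$. When this stops, $I_e\subseteq3I$.

*Step 2: the links assigned to one interval.* We show that the links assigned to $I$ contribute at most $6$ to $\sum|\sigma_e|^{3/2}$. Put $\ell=|I|$. By Lemma 2 and (9),
$$\sum_{I_e\subseteq3I}J_e\delta_e^2\le\frac{3\ell}2.\tag{11}$$
If $I$ is heavy, every link assigned to it has $\delta_e>\ell/2$. These links then satisfy $\sum J_e\delta_e\le3$, so they contribute at most $3^{3/2}<6$.

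Suppose that $I$ is not heavy. Then $\mu_0(7I)\le1+1/\ell\le2/\ell$. Let $p$ be the value of $F(\cdot,0)$ at the centre of $I$, so that $|F(x,0)-p|\le2/\ell$ on $7I$. Since $F$ is nonincreasing in $x$, (9) and (10) give, for $x\in5I$ and every $t$,
$$\ell F(x,t)\le U(x-\ell,t)-U(x,t)\le U(x-\ell,0)-U(x,0)+\tfrac14\le\ell p+\tfrac94,$$
$$\ell F(x,t)\ge U(x,t)-U(x+\ell,t)\ge U(x,0)-U(x+\ell,0)-\tfrac14\ge\ell p-\tfrac94.$$
Thus $|F-p|\le3/\ell$ on $5I$ at all times.

Let $\chi$ be $1$ on $3I$, zero outside $5I$, and linear in between. Then $\int|\chi'|=2$ and $E(0)\le20/\ell$. Since $Q\ge0$ and $\int_0^TQ\,dt\le1/4$, Lemma 4 yields
$$\sum_{I_e\subseteq3I}J_e^2\delta_e\le\frac{20}\ell+2\cdot\frac3\ell\cdot2\cdot\frac14=\frac{23}\ell.$$
By (11) and the Cauchy–Schwarz inequality, the contribution is at most $\sqrt{69/2}<6$. This proves (6). Lemma 5 and Hölder's inequality then give
$$\sum_e|\sigma_e|\le Cn^{1/3}\Lambda(k,\nu)^{2/3}.\tag{12}$$

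*Step 3: finite alterations.* The echo may grow along the path in (3), so we truncate it. Exchanging the sources if necessary, assume $\tilde c_1=c_1+\gamma$. Put $\eta=\gamma/(2\nu)$. In the network $\omega(\tau)$, add weight $\eta d_m(\tau)$ from each $m\in M$ to $S_1$, and let $\hat c(\tau)$ be the resulting influence of $S_1$.

The new walk is the old walk, diverted to $S_1$ with probability $\eta/(1+\eta)$ at each visit to $M$. Consequently
$$\hat c(0)\le c_1+\eta\nu=c_1+\gamma/2,\qquad \hat c(1)\ge\tilde c_1.$$
For every $\tau$, the new echo is at most $(1+\eta)/\eta=1+2\nu/\gamma$. Subadditivity of $x\mapsto\ln(1+x)$ gives $\Lambda(k,1+2\nu/\gamma)\le2\Lambda$.

The logarithmic derivative in $\tau$ of the new weight from $m$ to $S_1$ is a convex combination of the numbers $\theta_e$ over the links through which $m$ listens. Each link serves at most two listeners. The vector of all logarithmic derivatives thus has maximum norm at most $\varepsilon$ and $\ell^3$ norm at most $3^{1/3}\|\theta\|_3$. Integrating $d\hat c/d\tau$ and using (6) and (12), we obtain
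$$\gamma/2\le C\|\theta\|_3\Lambda^{2/3},\qquad \gamma/2\le C\varepsilon n^{1/3}\Lambda^{2/3}.$$
Together with $\gamma\le\varepsilon n/2$ from Lemma 1, this proves (7). ∎

**Proof of Corollary 2.** After each visit to the communicator, the walk follows the given path and stops with probability at least $\alpha$. Hence $\nu\le1/\alpha$. Apply (7) with $k=1$ and $\gamma\ge1/3$. ∎

**Proof of Theorem 3.** The lower bound in (8) follows from (7), because $\Lambda(k,3\nu)\le2\Lambda(k,\nu)$. If $k=0$ or $\nu<8$, then $\Lambda(k,\nu)<4$ and the upper bound follows from (b). Otherwise it follows from (a).

*Part (a).* The network of Sec. VI-A is strongly connected. Every cycle meets $M=\{m_j:|j|<r\}$, which has $2r-1$ elements. Put $K=rD$. There are at most $4K-3$ gates, each with at most $8L^3$ agents. The audience therefore has at least $5n/6$ members if $192KL^3\le n$.

*One gate.* Consider the walk on $\mathbb Z$ that starts at $0$ and steps up or down with odds $e^\vartheta:1$, where $\vartheta\ne0$. A path that first leaves $(-L,L)$ at $L$ is $e^{L\vartheta}$ times as likely as its mirror image. By Wald's identity, the mean exit time is
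$$\frac{L\tanh(L\vartheta/2)}{\tanh(\vartheta/2)}\le L^2.\tag{13}$$
The probability $\rho$ of exiting within $4L^2$ steps is thus at least $3/4$. If $p$ and $q$ are the probabilities of the exits $+$ and $-$ of a gate, the same reflection gives $p-q=\rho\tanh(L\vartheta/2)$. For $\vartheta>0$ it follows that
$$\ln(p/q)\ge2(p-q)\ge\tfrac32\tanh(L\vartheta/2).$$

*The influence.* From $m_j$, the walk next meets $M\cup\{s_1,s_2\}$ at $m_{j+1}$ with probability $p^D$, at $m_{j-1}$ with probability $q^D$, and otherwise at $m_j$. From $m_0$, the odds of reaching $s_1$ before $s_2$ are therefore $(p/q)^K$. Each stubborn agent sends the walk to its source or back to $m_0$ with equal probabilities, so these are also the odds $h_{m_0}/(1-h_{m_0})$.

Take $\vartheta=4/(KL)$. The logarithm of the odds is at least
$$\tfrac32K\tanh(2/K)\ge\tfrac32\tanh2>\ln4.$$
Hence $h>4/5$ on the audience, and the influence of $s_1$ exceeds $2/3$. By symmetry, it is below $1/3$ when the bias is $-\vartheta$. Passing from $-\vartheta$ to $\vartheta$ is thus a reversal of size $\vartheta$. It exchanges the two weights in each affected feed, which is a single modification $(a,b,d)$.

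*The echo.* For either sign of the bias, a visit to $M$ results in a change of $j$ with probability $p^D+q^D\ge2^{1-D}$. By (13), applied to the walk of the index $j$ and an interval of radius $2r$, a stubborn agent is reached after at most $4r^2$ changes on average, from any start. The walk makes at most two such journeys on average. The echo is therefore at most $4r^22^D$.

*The parameters.* Begin with
$$r=\Big\lfloor\min\big\{(k+1)/2,\sqrt{\nu/8}\big\}\Big\rfloor,\qquad D=\Big\lfloor\log_2\frac{\nu}{4r^2}\Big\rfloor.$$
Then $r,D\ge1$, $2r-1\le k$ and $4r^22^D\le\nu$. If the minimum equals $\sqrt{\nu/8}$, then $\Lambda(k,\nu)\le1+\sqrt\nu\le7r$. Otherwise $k/2\le r\le k$ and $\sqrt\nu/k\le2^{(D+3)/2}$, so $\Lambda(k,\nu)\le1+2kD\le5rD$. In both cases $K\ge\Lambda(k,\nu)/7$.

If $K>n/192$, decrease $r$ or $D$ by one at a time, keeping both positive, until $K\le n/192$. Each step at most halves $K$, so finally $K\ge\min\{\Lambda(k,\nu)/7,\;n/384\}$. Take $L=\lfloor(n/(192K))^{1/3}\rfloor$. Then $\vartheta\le Cn^{-1/3}K^{-2/3}$, as required.

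*Part (b).* Consider the network of Sec. VI-B with $\zeta=1/u$. Start the walk at $(0,0)$, ignore its excursions to the audience, and stop it when $|z|=L$ or $t=H$. Each step increases $t$ with probability at least $2/3$, so the mean number of steps is at most $3H$.

Given that $t$ changes by $\pm1$, the change in $z$ has mean $\pm\zeta$ and variance at most $1$. Hence $z-\zeta t$ is a martingale, and its second moment at the stopping time is at most $3H$. Since $\zeta H=2L$, stopping anywhere other than at $z=L$ forces $z-\zeta t\le-L$. By Chebyshev's inequality, this has probability at most $3H/L^2=1/10$. Thus $h\ge(9/10)^2>4/5$ on the audience.

At most $L(H+1)+2=O(u^3)$ agents lie outside the audience. Choose the largest $u$ for which this bound is at most $n/6$, so that $u\asymp n^{1/3}$. The influence of $s_1$ then exceeds $2/3$. By symmetry, it is below $1/3$ for $\zeta=-1/u$. Passing from $-1/u$ to $1/u$ with stubbornness fixed is a reversal of size at most $\ln\frac{u+1}{u-1}\le3/u$.

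This reversal alters $O(u^3)$ links, so $\|\theta\|_q\to0$ for every $q>3$ as $u\to\infty$. By (3) and Hölder's inequality, $\|\sigma\|_p$ cannot be uniformly bounded for any $p\in[1,3/2)$. ∎

**Proof of Remark 2.** By the Cauchy–Schwarz inequality, Lemma 2 and (9),
$$\Big(\sum_eJ_e\delta_e\Big)^2\le\frac14\sum_e\frac{J_e^2}{\omega_eg_{i(e)}}.$$
All arcs end at sources, so they contribute $1$ to the last sum. A tie from $i$ to $j$ contributes $J_e(1-g_j/g_i)\le J_e\ln(g_i/g_j)$. The currents form an acyclic flow of total value $1$. Decomposing it into paths shows that $J_e\le1$ and that the ties contribute at most $\ln(\max g/\min g)$.

Since $\omega_e\ge1$, the function $g$ changes by at most $1$ across a tie and is at most $1$ at a stubborn agent. Hence $\max g\le n$. By (2), $g_i\ge1/(nd_i)\ge1/(2n^2R)$, and the stated bound follows. An alteration of size at most $1$ widens the range of the weights by a factor of at most $e^2$. By (3), a reversal of size $O(n^{-1/3})$ therefore forces $\ln R=\Omega(n^{2/3})$. ∎

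## APPENDIX B

**Proof of Lemma 1.** Differentiate (1), multiply by $g_i$, and sum over $i$. By (2), this gives
$$dc_1=\sum_i\pi_i\,dh_i=\sum_{i,j}g_i(h_j-h_i)\,d\omega_{ij}.$$
Hence $\sigma_e=J_e(h_j-h_i)$ for every arc or tie from $i$ to $j$.

Fix an agent $i$. Let $u_j$ and $v_j$ be the probabilities that the walk from $j$ stops at $S_1$ and at $S_2$, respectively, without visiting $i$. Then $h_j-h_i=(1-h_i)u_j-h_iv_j$. Decomposing at the last visit to $i$ shows that $\sum_jg_i\omega_{ij}u_j$ is the probability of visiting $i$ and stopping at $S_1$. This is at most $h_i$. Likewise, $\sum_jg_i\omega_{ij}v_j\le1-h_i$. Therefore
$$\sum_jg_i\omega_{ij}|h_j-h_i|\le2h_i(1-h_i)\le\tfrac12.$$
Sum over $i$ and use $J_e\le\omega_eg_{i(e)}$. ∎

**Proof of Lemma 2.** The first inequality holds because $J_e\le\omega_eg_{i(e)}$. The second is a discrete form of Tanaka's formula. By (2) and (1),
$$\Delta(x)=\sum_{i,j}g_i\omega_{ij}\Big[(h_j-x)_+-(h_i-x)_+-\mathbf 1_{\{h_i>x\}}(h_j-h_i)\Big].$$
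Each bracket is nonnegative, and it equals $|h_j-x|$ when $x$ lies strictly between $h_i$ and $h_j$. If $e$ goes from $i$ to $j$ and $I_e\subseteq Y$, the integral of the corresponding term over $Y$ is at least $\omega_eg_i\delta_e^2/2$. ∎

**Proof of Lemma 3.** Call the connected components formed by the ties on $\mathcal V\setminus M$ *blocks*, counting isolated agents as blocks. No arc has both ends in one block, and the arcs between blocks form no directed cycle of blocks. Either would give a cycle that contains an arc and avoids $M$. Order the blocks so that arcs between them go forward. Put each communicator in a block of its own, ahead of all the others.

Initially, agent $i$ holds mass $\pi_i$ at the position $h_i$, and each $m\in M$ holds an additional mass $y_m$. Process the blocks in order. For a block $B$, let a clock $\lambda$ run down at unit speed from $\max_{i\in B}g_i$ to $0$. The particle of a link $e$ from $i\in B$ to $j$ leaves $i$ when $\lambda=g_i$. It reaches $j$ when $\lambda=g_j$ if $e$ is a tie, and when $\lambda=0$ if $e$ is an arc. In both cases its travel time is $J_e/\omega_e$, so its momentum is
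$$\omega_{ij}(h_j-h_i).\tag{14}$$

We check that the mass is available. When an agent $i\notin M$ sends out its particles, all its incoming particles have arrived: arcs come from earlier blocks, and ties arrive exactly at $\lambda=g_i$. By conservation of current, the agent sends out precisely what it holds. A communicator $m$ starts with $\pi_m+y_m$, sends $y_m$, and receives $y_m-\pi_m$ in total. Its mass is never negative and ends at $y_m$. The sources receive $c_1$ and $c_2$. This proves properties 1 and 2.

For property 3, fix a block $B$ and a clock value $\lambda>0$ different from all the $g_i$. Put
$$A=\{i\in B:g_i>\lambda\},\qquad A_x=\{i\in A:h_i>x\}.$$
The travelling particles correspond exactly to the pairs with $i\in A$, $j\notin A$ and $\omega_{ij}>0$. A particle that started in $(-\infty,x]$ and is now in $(x,\infty)$ has positive momentum. One that has crossed in the other direction has negative momentum. So $Q$ is at least the total momentum of the travelling particles that *started* to the right of $x$. By (14) and (1),
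$$Q\ge\sum_{i\in A_x}\sum_{j\notin A}\omega_{ij}(h_j-h_i)=\sum_{i\in A_x}\sum_{j\in A}\omega_{ij}(h_i-h_j)=\sum_{i\in A_x}\sum_{j\in A\setminus A_x}\omega_{ij}(h_i-h_j)\ge0.$$
The second equality holds because all links inside $A$ are ties, so the terms with $j\in A_x$ cancel in pairs. For $x<0$ we have $A_x=A$ and both inequalities are equalities, so $Q=0$. For $x>1$ there is no mass to the right of $x$. ∎

**Proof of Lemma 4.** The function $E$ is continuous. Exclude the finitely many times at which a particle departs or arrives, masses with different velocities meet, or property 3 fails. Near any other time, each atom of $\mu_t$ has a position $\xi$, a constant mass $m_\xi$ and a constant velocity $v_\xi$.

Put $f=F-p$, and let the superscripts $-$ and $+$ denote limits from the left and from the right at an atom. Then
$$f^--f^+=m_\xi,\qquad Q^--Q^+=m_\xi v_\xi .$$
It follows that
$$E'=\sum_\xi\chi(\xi)v_\xi\big((f^-)^2-(f^+)^2\big)=\sum_\xi\chi(\xi)(Q^--Q^+)(f^-+f^+).$$
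Adding $\sum_\xi\chi(\xi)(Q^-+Q^+)(f^--f^+)$ to both sides gives
$$E'+\sum_\xi\chi(\xi)m_\xi(Q^-+Q^+)=2\sum_\xi\chi(\xi)(Q^-f^--Q^+f^+)=2\int\chi'fQ\,dx.$$
The last step is an integration by parts, valid because $fQ$ is a step function with compact support.

Since $Q^\pm\ge0$, we have $Q^-+Q^+\ge|Q^--Q^+|=m_\xi|v_\xi|$. Hence
$$\sum_\xi\chi(\xi)m_\xi^2|v_\xi|\le-E'+2\int\chi'fQ\,dx.$$
Finally, $m_\xi^2$ is at least the sum of $J_e^2$ over the particles in the atom, and the particle of $e$ traverses $I_e$ exactly once. Integration over $t$ proves the lemma. ∎

**Proof of Lemma 5.** Keep $g$ and $h$ fixed, and regard (1) and (2) as $2n$ linear equations in the link weights $\omega_e\ge0$. If $M\ne\emptyset$, add the linear equation $\sum_{m\in M}g_md_m=\nu$. The given weights are a solution.

Every solution is a network. Otherwise, let $Z\ne\emptyset$ be the set of agents with no path to a source. These agents listen only to one another, so summing (2) over $Z$ gives
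$$\sum_{i\in Z}d_ig_i\ge\sum_{i\in Z}\pi_i+\sum_{i\in Z}d_ig_i,$$
which is impossible. By uniqueness, every solution has the same $g$ and $h$, and hence the same $c_1$. The set $M$ remains a communicator set with echo $\nu$.

By Lemma 1, $\sum_e|\sigma_e|=\sum_eJ_e\delta_e$ is a linear function of the weights on this polyhedron and is bounded by $n/2$. It attains its maximum at a basic feasible solution. Such a solution has no more nonzero weights than there are equations. ∎
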